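\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\D}[2]{\mathbb{D}\big({#1}\,\|\,{#2}\big)}

\begin{document}

\title{Relative Entropy Convergence of Sampled Picard Iterates for Lipschitz Elliptic Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
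We study Picard's iteration for multidimensional path-dependent stochastic differential equations with an independent square-integrable input, Lipschitz coefficients of linear growth, and uniformly elliptic noise. Ng and Han stated that the path law of the $n$-th iterate converges in relative entropy to that of the solution. We show that with state-dependent noise the two laws can be singular for every $n$. We then prove that convergence does hold, with no further hypothesis, after sampling: the relative entropy between the samples at any $N$ times is at most $NC^n/n!$. Over this class of equations the bound is optimal up to the value of $C$. If the diffusion coefficient depends on time only, no sampling is needed, and the worst-case order on $[0,T]$ is $(KT^2)^n/(n!)^2$, where $\sqrt K$ is the Lipschitz constant. As an application, the mutual information of the associated feedback channel is the limit of that of the sampled iterates, along any grids with vanishing mesh and $o(n!/C^n)$ points.
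\end{abstract}

\section{Introduction}

Fix $T>0$ and write $C[0,T]$ for the space of continuous paths from $[0,T]$ to $\real^d$, with $\|\psi\|_t=\sup_{s\le t}|\psi(s)|$. Let $W$ be a standard Brownian motion in $\real^{d'}$, and let $\xi$ be a random element of $C[0,T]$, independent of $W$, such that
$$
m:=1+\E\|\xi\|_T^2<\infty .
$$
We consider the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dY(t)=f(t,\xi,Y)\,dt+g(t,Y)\,dW(t),\qquad Y(0)=0 .
\end{equation}
Here $f$ and $g$ are Borel functionals with values in $\real^d$ and $\real^{d\times d'}$. They are non-anticipative: their values at time $t$ depend only on the paths up to time $t$. We assume that there are $K,L,\lambda>0$ such that, for all $t$ and all paths $\varphi,\psi,\tilde\psi$,
\begin{enumerate}
\item[\textbf{(L)}] $|f(t,\varphi,\psi)-f(t,\varphi,\tilde\psi)|^2+|g(t,\psi)-g(t,\tilde\psi)|^2\le K\|\psi-\tilde\psi\|_t^2$;
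\item[\textbf{(G)}] $|f(t,\varphi,\psi)|^2+|g(t,\psi)|^2\le L(1+\|\varphi\|_t^2+\|\psi\|_t^2)$;
\item[\textbf{(R)}] $gg^\top(t,\psi)\ge\lambda I$.
\end{enumerate}
The Picard iterates are $Y^{(0)}\equiv0$ and
\begin{equation}\label{picard}
Y^{(n)}(t)=\int_0^t f(s,\xi,Y^{(n-1)})\,ds+\int_0^t g(s,Y^{(n-1)})\,dW(s),\qquad n\ge1 .
\end{equation}
They converge in $L^2$ to the unique solution $Y$. Let $B$ solve (\ref{sde}) with $f$ replaced by $0$. We write $\mu_X$ for the law of $X$ and $\D{\mu}{\nu}$ for relative entropy.

For $d=d'=1$, the main theorem of Ng and Han \cite[Theorem 1.1]{NH} states that (\textbf{L}), (\textbf{G}) and (\textbf{R}) imply
\begin{equation}\label{NHclaims}
\D{\mu_{Y^{(n)}}}{\mu_Y}\to0\qquad\text{and}\qquad \D{\mu_{Y^{(n)}}}{\mu_B}\to\D{\mu_Y}{\mu_B}.
\end{equation}
Their estimates are carried out for $g\equiv1$. They give the rate $(C^n/n!)^{1/2}$ for the first limit. For the second they give the rate $(C^n/n!)^{1/(2p)}$, for any $p>1$, under the extra condition
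\begin{enumerate}
\item[\textbf{(B)}] $\sup_{\varphi,\psi}\int_0^T|f(t,\varphi,\psi)|^2dt<\infty$.
\end{enumerate}
Their reduction of the general case to $g\equiv1$ uses a density of $\mu_{Y^{(n)}}$ with respect to $\mu_B$. Such a density need not exist, because the quadratic variation of $Y^{(n)}$ is governed by $g(t,Y^{(n-1)})$ and not by $g(t,Y^{(n)})$. In fact both limits in (\ref{NHclaims}) can fail; see Theorem~\ref{thm2}.

Quadratic variation cannot be read off from finitely many values of a path. Our main result says that both conclusions are true for every $g$ once the paths are sampled, even if the number of samples grows almost as fast as $n!$. For $\pi\subset[0,T]$, write $X_\pi=(X(t))_{t\in\pi}$.

\begin{theorem}\label{thm1}
Assume (\textbf{L}), (\textbf{G}) and (\textbf{R}). There is a constant $C_0$, depending only on $d,d',K,L,\lambda,T$, with the following property. Suppose that either
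\begin{enumerate}
\item[(a)] $\pi_1,\pi_2,\dots$ are arbitrary nonempty finite subsets of $(0,T]$, and $\varepsilon_n=|\pi_n|\,C_0^n/n!$; or
\item[(b)] $g(t,\psi)$ does not depend on $\psi$, $\pi_n=[0,T]$, and $\varepsilon_n=C_0(KT^2)^n/(n!)^2$.
\end{enumerate}
Then:
\begin{enumerate}
\item[1)] For every $n\ge1$,
$$
\D{\mu_{Y^{(n)}_{\pi_n}}}{\mu_{Y_{\pi_n}}}\le\D{\mu_{\xi,Y^{(n)}_{\pi_n}}}{\mu_{\xi,Y_{\pi_n}}}\le m\,\varepsilon_n .
$$
\item[2)] If $\varepsilon_n\to0$, then
$$
\D{\mu_{Y^{(n)}_{\pi_n}}}{\mu_{B_{\pi_n}}}-\D{\mu_{Y_{\pi_n}}}{\mu_{B_{\pi_n}}}\to0 .
$$
If, in addition, $\E\|\xi\|_T^4<\infty$ or (\textbf{B}) holds, this difference is $O(\sqrt{\varepsilon_n})$.
\end{enumerate}
\end{theorem}

In case (a) the spacing of the sampling times plays no role. The coefficient $g$ may be unbounded, may depend on the whole past, and need only be measurable in time. The next theorem shows that sampling cannot be dropped in (a), and that neither rate in 1) can be improved except through the value of $C_0$. Put $\pi(N)=\{T/N,2T/N,\dots,T\}$.

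\begin{theorem}\label{thm2}
Let $\xi\equiv0$. The three equations below satisfy (\textbf{L}), (\textbf{G}) and (\textbf{R}), and the following hold with some $c=c(T)>0$.
\begin{enumerate}
\item[1)] Let $d=d'=1$ and $dY=\big(1+\max\{-\frac12,\min\{Y,\frac12\}\}\big)dW$. For every $n\ge1$, the measure $\mu_{Y^{(n)}}$ is singular with respect to $\mu_Y=\mu_B$, and
$$
\liminf_{N=2^j\to\infty}\ \frac1N\,\D{\mu_{Y^{(n)}_{\pi(N)}}}{\mu_{Y_{\pi(N)}}}\ge\frac{c^n}{n!}.
$$
\item[2)] Let $d=2$, $d'=3$, $dY_1=(dW_1+dW_3)/\sqrt2$ and $dY_2=(1+Y_2)\,dW_1+dW_2$. For all $n,N\ge1$,
$$
\D{\mu_{Y^{(n)}_{\pi(N)}}}{\mu_{Y_{\pi(N)}}}\ge N\,\frac{c^n}{n!}.
$$
\item[3)] Let $d=d'=1$ and $dY=\sqrt K\,Y\,dt+dW$. For every $n\ge1$,
$$
\D{\mu_{Y^{(n)}}}{\mu_Y}=\frac{n}{4(2n-1)}\,\frac{(KT^2)^n}{(n!)^2}.
$$
\end{enumerate}
\end{theorem}

Pinsker's inequality turns 1) of Theorem~\ref{thm1} into a bound in total variation.

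\begin{corollary}
In either case of Theorem~\ref{thm1}, the total variation distance between $\mu_{\xi,Y^{(n)}_{\pi_n}}$ and $\mu_{\xi,Y_{\pi_n}}$ is at most $\sqrt{m\varepsilon_n/2}$.
\end{corollary}

A second consequence, Theorem~\ref{thm_mi}, concerns the mutual information $I(\xi;Y)$ of the feedback channel (\ref{sde}). For $g\equiv1$ it sharpens the approximation result \cite[Theorem 4.1]{NH}, and after sampling it extends that result to state-dependent noise.

Since \cite{NH}, relative entropy bounds for Picard-type schemes have been used in parallel sampling \cite{ACV,CRYR}, and fractional-factorial rates in strong norms have been proved for H\"older drifts \cite{WHLY}. In these works the noise does not depend on the state. Statement 1) in case (b) is of the same kind and is a short consequence of Girsanov's theorem. The main work here is case (a), where the two processes have different diffusion coefficients. For that situation, Bogachev, R\"ockner and Shaposhnikov \cite{BRS} and Ren and Wang \cite{RW} bound the relative entropy between one-time marginals of two Markov diffusions with bounded elliptic diffusion matrices. Their bounds contain the divergence of the difference of these matrices. Li, Wang and Wang \cite{LWW} treat the Euler scheme for $C^3$ coefficients and a regular initial density. These results do not cover (\ref{picard}), where neither process need be Markov and no derivative of the error is controlled. Linear growth of relative entropy in the number of samples is the scaling behind Gantert's specific relative entropy \cite{Gantert,BU}. That theory concerns the limit $N\to\infty$, whereas Theorem~\ref{thm1} holds on every grid.

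To prove case (a), we construct a process that coincides with $Y^{(n)}$ at the sampling times and whose path law is close to $\mu_Y$ in relative entropy. It is pulled towards $Y^{(n)}$ by a singular drift, as in Wang's coupling by change of measure \cite{Wang,WY} and in the guided bridges of Delyon and Hu \cite{DH}. Because the diffusion coefficients differ, pulling all the way to a sampling time would in general cost infinite entropy. We therefore stop slightly early and finish with a conditioned piece of the true equation. Its cost is controlled by a density lower bound that loses almost nothing against the Gaussian density in the bulk. The proof of that bound uses coefficient freezing, as in \cite{FP}, and chaining, as in \cite{KH,Bally}, and it needs no differentiability.

Section~\ref{sec_prelim} collects the tools. Theorems~\ref{thm1} and~\ref{thm2} are proved in Sections~\ref{sec_main} and~\ref{sec_sharp}, and Section~\ref{sec_it} treats mutual information. The appendices contain the proofs of the propositions of Section~\ref{sec_prelim}.

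\section{Preliminaries}\label{sec_prelim}

\subsection{Notations}

Matrices carry the Hilbert--Schmidt norm. For a path $\psi$, let $\psi^s=\psi(\cdot\wedge s)$, and let $\psi[s,t]$ be the increment path $\psi(s+\cdot)-\psi(s)$ on $[0,t-s]$. Put $\osc_\theta\psi=\sup_{|t-s|\le\theta}|\psi(t)-\psi(s)|$. The symbol $\gamma_A$ stands for the centered Gaussian law with covariance $A$ and also for its density. Conditional laws are written $\mathcal L(\cdot\,|\,\cdot)$.

The letters $C,c$ denote positive constants that depend only on $d,d',K,L,\lambda,T$ and may change from line to line. We fix
$$
\kappa=\frac1{28d}.
$$
The constant $\delta_0\in(0,1/e]$ depends on the same data as $C$. It is chosen small enough for the finitely many requirements that arise below.

\subsection{The $L^2$ Convergence and Moment Estimates}

The estimates in this subsection are the usual consequences of the Burkholder--Davis--Gundy and Gronwall inequalities; see \cite{Mao} and \cite[Theorem 2.1]{NH}. Let $X$ be $Y$ or any $Y^{(n)}$. For $q\ge2$ and $s\le t$,
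\begin{equation}\label{mom}
\E\big[\|X-X^s\|_t^q\,\big|\,\xi\big]\le C_q(1+\|\xi\|_T^q)(t-s)^{q/2}.
\end{equation}
Take $q=4$, sum over a partition of mesh $\theta\le1$, and apply the conditional Cauchy--Schwarz inequality. This gives
\begin{equation}\label{osc}
\E(\osc_\theta X)^2\le Cm\theta^{1/2}.
\end{equation}
With $\alpha_n:=\E\|Y^{(n)}-Y^{(n-1)}\|_T^2$, we also have
\begin{equation}\label{L2}
\alpha_n+\E\|Y^{(n)}-Y\|_T^2\le m\,C^n/n!,\qquad n\ge1 .
\end{equation}

Let $M\ge1$. We say that an equation
\begin{equation}\label{aux}
dZ(r)=b(r,Z)\,dr+\sigma(r,Z)\,dW(r),\qquad Z(0)=0,
\end{equation}
has \emph{size} $M$ if $b$ and $\sigma$ are non-anticipative, satisfy (\textbf{L}) and (\textbf{R}) with our constants $K,\lambda$, and $|b(r,0)|\vee|\sigma(r,0)|\le M$ for all $r$. In that case, for $h\le1$ and $q\ge2$,
\begin{equation}\label{short}
\E\|Z\|_h^q\le C_q(Mh^{1/2})^q,\qquad \E\Big|Z(h)-\int_0^h\sigma(r,0)\,dW(r)\Big|^q\le C_q(Mh)^q .
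\end{equation}
Given the past up to time $r$, the process $Z(r+\cdot)-Z(r)$ solves an equation of size $M+\sqrt K\|Z\|_r$. We call it the equation \emph{restarted} at $r$.

In the same way, (\ref{sde}) can be restarted at time $s$ from any input $x$ and any stopped path $\omega=\omega^s$. The resulting equation has size
\begin{equation}\label{size}
M(x,\omega)=\big(1+L(1+\|x\|_T^2+\|\omega\|_T^2)\big)^{1/2}.
\end{equation}
Let $\Pi_{s,t}(x,\omega)$ be the law of its solution on $[0,t-s]$. This is a measurable kernel, defined for all $(x,\omega)$, and $\mathcal L(Y[s,t]\,|\,\xi,Y^s)=\Pi_{s,t}(\xi,Y^s)$.

\subsection{A Lower Bound for Densities}

For an equation (\ref{aux}) of size $M$ on $[0,\delta]$, set
$$
A=\int_0^\delta\sigma\sigma^\top(r,0)\,dr,\qquad \ell=\log\frac1\delta,\qquad \mathcal E=\{y\in\real^d:|A^{-1/2}y|^2\le\ell/4\}.
$$
Note that $\lambda\delta I\le A\le M^2\delta I$. Let $\rho(y)$ be the Euclidean distance from $y$ to $\mathcal E$, and let $S_M$ be the set of paths $z$ on $[0,\delta]$ with $z(0)=0$ and
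$$
\|z\|_\delta\le2|z(\delta)|+3M\delta^{1/4}.
$$

\begin{proposition}\label{pp_density}
For all $M\ge1$ and $0<\delta\le\delta_0$, we have, as measures on $\real^d$,
$$
\p\big(Z(\delta)\in dy,\ Z\in S_M\big)\ge\gamma_A(y)\exp\Big(-C\frac{\rho(y)^2}{\delta}-CM^2\delta^{\kappa/2}\Big)dy .
$$
\end{proposition}

The proof is in Appendix~\ref{app_density}. The loss in the exponent is only quadratic in $M$, which is why a second moment of $\xi$ will suffice.

\subsection{Relative Entropy}

Recall that $\D{\mu}{\nu}=\int\log\frac{d\mu}{d\nu}\,d\mu$ if $\mu\ll\nu$, and $\D{\mu}{\nu}=\infty$ otherwise. We use freely the chain rule, the data processing inequality, convexity, and joint lower semicontinuity under weak convergence \cite{DE}. We also use the Hellinger bound
\begin{equation}\label{hell}
\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2\le\D{\mu}{\nu}.
\end{equation}
By the Cauchy--Schwarz inequality, it implies for square-integrable $\phi$ that
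\begin{equation}\label{test}
\big(\mu(\phi)-\nu(\phi)\big)^2\le2\big(\mu(\phi^2)+\nu(\phi^2)\big)\,\D{\mu}{\nu}.
\end{equation}

Let $\{\G_r\}$ be a filtration in which $W$ is a Brownian motion and $\xi$ is $\G_0$-measurable. For a continuous process $V$ such that $V^s$ is $\G_s$-measurable, define
$$
\cost(s,t)=\E\,\D{\mathcal L(V[s,t]\,|\,\G_s)}{\Pi_{s,t}(\xi,V^s)}.
$$
The next proposition is a form of the classical bound of entropy by energy \cite{Follmer}.

\begin{proposition}\label{pp_girsanov}
Suppose that $V^r$ is $\G_r$-measurable for $r\in[s,t]$, and that on $[s,t]$
$$
dV=\big(f(r,\xi,V)+\beta(r)\big)dr+g(r,V)\,dW
$$
with $\beta$ progressively measurable. Then $\cost(s,t)\le\frac1{2\lambda}\E\int_s^t|\beta(r)|^2dr$.
\end{proposition}

Closeness in $L^2$ does not by itself bound relative entropy. It does so if the variable can be approximated at every scale by variables with a Gaussian component.

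\begin{proposition}\label{pp_gauss}
Let $0<\delta\le1$, $h_k=2^{-k}\delta$ and $H\ge0$. Let $G,U,U_0,U_1,\dots$ be square-integrable random vectors in $\real^d$ such that
\begin{enumerate}
\item[(i)] $G$ has law $\gamma_A$ with $A\ge\lambda\delta I$, and $U_0$ is Gaussian;
\item[(ii)] for each $k\ge0$, $\mu_{U_k}$ is the convolution of $\gamma_{\lambda h_kI}$ with a probability measure, and $\E|U_k-U|^2\le Hh_k^2$.
\end{enumerate}
Then $\D{\mu_U}{\gamma_A}\le C\delta^{-1}\E|U_0-G|^2+C(1+H)\delta^{1/2}$.
\end{proposition}

The last proposition compares two entropies with respect to a common reference measure.

\begin{proposition}\label{pp_reference}
Let $Q\ll P\ll R$ be probability measures with $\D{Q}{P}\le\varepsilon\le1$ and $\Lambda:=\log\frac{dP}{dR}\in L^1(P)$. Let $\Psi\ge0$ satisfy $\E_Pe^{\Lambda-\Psi}\le1$. Denote by bars the restrictions to a given sub-$\sigma$-algebra. Then there are an event $F$ with $Q(F)\le4\varepsilon$ and a function $0\le\chi\le3$ with $\E_P\chi^2\le9\varepsilon$ such that
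$$
\big|\D{\bar Q}{\bar R}-\D{\bar P}{\bar R}\big|\le C\sqrt\varepsilon+\E_P[\chi|\Lambda|]+\E_Q[\one_F\Psi].
$$
\end{proposition}

These three propositions are proved in Appendices~\ref{app_girsanov}, \ref{app_gauss} and~\ref{app_reference}.

\section{Proof of Theorem~\ref{thm1}}\label{sec_main}

\subsection{A Coupling at the Sampling Times}

\begin{proposition}\label{pp_coupling}
Let $n\ge1$, let $\pi\subset(0,T]$ have $N\ge1$ points, and let $0<\theta\le\delta_0$. Put $\eta=\alpha_n+m\theta^{\kappa/2}$. On an extension of the probability space there is a continuous process $V$ such that
$$
V_\pi=Y^{(n)}_\pi,\qquad \E\|V-Y^{(n)}\|_T^2\le C\eta,\qquad \D{\mu_{\xi,V}}{\mu_{\xi,Y}}\le CN\eta\log\frac1\theta .
$$
\end{proposition}

\begin{proof}
Write $X=Y^{(n)}$ and $\hat X=Y^{(n-1)}$. Adding $T$ to $\pi$ at most doubles $N$, so we may assume that $\pi=\{t_1<\dots<t_N=T\}$. Let $t_0=0$ and $s_i=t_{i-1}\vee(t_i-\theta)$. Take independent uniform variables $\zeta_1,\dots,\zeta_N$, independent of $(\xi,W)$. Let $\G_r$ be generated by $\xi$, $W^r$, the $\zeta_i$ with $t_i\le r$, and the null sets.

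\medskip\noindent\textbf{Step 1: construction.}
Set $V(0)=0$. Suppose that $V^{t_{i-1}}$ has been constructed, is $\G_{t_{i-1}}$-measurable, and satisfies $V(t_{i-1})=X(t_{i-1})$. On $[t_{i-1},s_i]$, let $V$ solve
\begin{equation}\label{pull}
dV(r)=\Big(f(r,\xi,\hat X)+\frac{X(r)-V(r)}{t_i-r}\Big)dr+g(r,V)\,dW(r).
\end{equation}
If this interval is not a single point, then $t_i-r\ge\theta$ on it, so the coefficients are Lipschitz.

For the interval $[s_i,t_i]$, put
\begin{equation}\label{data}
\delta=t_i-s_i,\qquad \Pi=\Pi_{s_i,t_i}(\xi,V^{s_i}),\qquad M=M(\xi,V^{s_i}),\qquad U=X(t_i)-V(s_i).
\end{equation}
Disintegrate the restriction of $\Pi$ to $S_M$ according to the endpoint:
$$
\one_{S_M}(z)\,\Pi(dz)=\int\nu(dy)\,\Pi^y(dz),\qquad \nu(dy)=\Pi\big(z(\delta)\in dy,\ z\in S_M\big).
$$
All spaces are Polish, so the probability measures $\Pi^y$ can be chosen jointly measurable in $y$ and $(\xi,V^{s_i})$. We may assume that $\Pi^y$ is carried by $S_M\cap\{z(\delta)=y\}$ for every $y$. Indeed, where this fails we replace $\Pi^y$ by the point mass at the linear path from $0$ to $y$. Now use $\zeta_i$ to draw $V[s_i,t_i]$ from $\Pi^U$.

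Then $V(t_i)=X(t_i)$ and $V^{t_i}$ is $\G_{t_i}$-measurable, so the construction continues. The process $V$ need not be adapted on $(s_i,t_i)$, but it enters stochastic integrals over that interval only through $V^{s_i}$. By induction over the intervals and the definition of $S_M$, we have $\E\|V\|_T^2<\infty$.

\medskip\noindent\textbf{Step 2: the distance from $V$ to $X$.}
Let
$$
\Delta=X-V,\qquad \Phi(r)=g(r,\hat X)-g(r,V),\qquad \mathcal M_i(r)=\int_0^r\one_{[t_{i-1},s_i]}\Phi\,dW .
$$
On $[t_{i-1},s_i]$ we have $d\Delta=-\Delta\,dr/(t_i-r)+d\mathcal M_i$ and $\Delta(t_{i-1})=0$. Hence
\begin{equation}\label{Delta}
\Delta(r)=(t_i-r)\int_{t_{i-1}}^r\frac{d\mathcal M_i(u)}{t_i-u}=\mathcal M_i(r)-(t_i-r)\int_{t_{i-1}}^r\frac{\mathcal M_i(u)}{(t_i-u)^2}\,du ,
\end{equation}
and so $|\Delta(r)|\le2\|\mathcal M_i\|_r$ there. For $r\in[s_i,t_i]$, the bound $|U|\le|\Delta(s_i)|+\osc_\theta X$ and the definition of $S_M$ give
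$$
|\Delta(r)|\le3|\Delta(s_i)|+3\osc_\theta X+3M(\xi,V^{s_i})\,\theta^{1/4}.
$$
By (\ref{size}), for all $r\in[0,T]$,
$$
\|\Delta\|_r\le6\max_i\|\mathcal M_i\|_r+3\osc_\theta X+C\theta^{1/4}\big(1+\|\xi\|_T+\|X\|_T+\|\Delta\|_r\big).
$$
For small $\delta_0$, the term $C\theta^{1/4}\|\Delta\|_r$ is absorbed by the left side. Doob's inequality and (\textbf{L}) give
$$
\E\max_i\|\mathcal M_i\|_r^2\le\sum_i\E\|\mathcal M_i\|_r^2\le4\int_0^r\E|\Phi(u)|^2du\le8K\int_0^r\big(\alpha_n+\E\|\Delta\|_u^2\big)du .
$$
Together with (\ref{mom}), (\ref{osc}) and Gronwall's inequality, this yields
\begin{equation}\label{close}
\E\|X-V\|_T^2+\E\|\hat X-V\|_T^2\le C\eta ,
\end{equation}
with $C$ independent of $\pi$. Since $\eta\le Cm$, it follows that $\E M(\xi,V^{s_i})^2\le Cm$. It also follows that $\E|\Phi(u)|^2\le C\eta$. The first formula in (\ref{Delta}) then gives
\begin{equation}\label{pinned}
\E|\Delta(r)|^2\le C\eta\,(t_i-r),\qquad t_{i-1}\le r\le s_i .
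\end{equation}

\medskip\noindent\textbf{Step 3: the cost of $[t_{i-1},s_i]$.}
Apply Proposition~\ref{pp_girsanov} to (\ref{pull}), with
$$
\beta(r)=f(r,\xi,\hat X)-f(r,\xi,V)+\frac{\Delta(r)}{t_i-r}.
$$
By (\ref{close}) and (\ref{pinned}),
\begin{equation}\label{cost1}
\cost(t_{i-1},s_i)\le C\eta\int_{t_{i-1}}^{s_i}\Big(1+\frac1{t_i-r}\Big)dr\le C\eta\log\frac1\theta .
\end{equation}

\medskip\noindent\textbf{Step 4: the cost of $[s_i,t_i]$.}
Write $s=s_i$ and $t=t_i$, and keep the notation (\ref{data}). Let $h_k=2^{-k}\delta$ and $r_k=t-h_k$, and define
$$
G=\int_s^tg(r,V^s)\,dW(r),\qquad U_k=X(r_k)-V(s)+\int_{r_k}^tg(r,\hat X^{r_k})\,dW(r).
$$
We check the hypotheses of Proposition~\ref{pp_gauss} conditionally on $\G_s$. Given $\G_s$, the vector $U_0$ is Gaussian, and $G$ has law $\gamma_A$ with $A=\int_s^tgg^\top(r,V^s)\,dr$. Given $\G_{r_k}$, the vector $U_k$ is Gaussian with covariance at least $\lambda h_kI$. Its law given $\G_s$ therefore has $\gamma_{\lambda h_kI}$ as a convolution factor. Next,
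$$
U-U_k=\int_{r_k}^tf(r,\xi,\hat X)\,dr+\int_{r_k}^t\big(g(r,\hat X)-g(r,\hat X^{r_k})\big)dW(r).
$$
We bound the first integral by (\textbf{G}), and the second by (\textbf{L}) and the equation (\ref{picard}) for $\hat X$. With $Y^{(-1)}:=0$, this gives
$$
\E\big[|U-U_k|^2\,\big|\,\G_s\big]\le Hh_k^2,\qquad H=C\,\E\big[1+\|\xi\|_T^2+\|Y^{(n-1)}\|_T^2+\|Y^{(n-2)}\|_T^2\,\big|\,\G_s\big],
$$
and $\E H\le Cm$. Finally,
$$
U_0-G=\Delta(s)+\int_s^t\big(g(r,\hat X^s)-g(r,V^s)\big)dW(r),
$$
so $\E|U_0-G|^2\le C\eta\delta$ by (\ref{close}) and (\ref{pinned}). Let $q=\mathcal L(U\,|\,\G_s)$. Since $\delta\le\theta$, Proposition~\ref{pp_gauss} and the last two bounds give
\begin{equation}\label{qG}
\E\,\D{q}{\gamma_A}\le C\eta,\qquad \E|U-G|^2\le C\eta\delta .
\end{equation}

In particular, $q$ almost surely has a Lebesgue density. Proposition~\ref{pp_density} applies to $\Pi$ with this same matrix $A$, and it shows that $q\ll\nu$. The law of $V[s,t]$ given $\G_s$ is
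$$
\int q(dy)\,\Pi^y(dz)=\frac{dq}{d\nu}(z(\delta))\,\one_{S_M}(z)\,\Pi(dz).
$$
Its relative entropy with respect to $\Pi$ is $\int\log\frac{dq}{d\nu}\,dq$. By Proposition~\ref{pp_density},
\begin{equation}\label{bridge}
\cost(s,t)\le\E\,\D{q}{\gamma_A}+C\delta^{-1}\E\rho(U)^2+C\delta^{\kappa/2}\,\E M^2 .
\end{equation}
We have $\rho(U)\le|U-G|+|G|\one_{\{G\notin\mathcal E\}}$. Given $\G_s$, the vector $G'=A^{-1/2}G$ is standard normal, and $|G|^2\le M^2\delta|G'|^2$. Thus
$$
\E\big[|G|^2\one_{\{G\notin\mathcal E\}}\,\big|\,\G_s\big]\le M^2\delta\,e^{-\ell/16}\,\E\big[|G'|^2e^{|G'|^2/4}\big]\le CM^2\delta^{1+1/16}.
$$
Inserting this and (\ref{qG}) into (\ref{bridge}), we obtain
\begin{equation}\label{cost2}
\cost(s_i,t_i)\le C\eta .
\end{equation}

\medskip\noindent\textbf{Step 5: summation.}
By the chain rule, $\D{\mu_{\xi,V}}{\mu_{\xi,Y}}$ is the sum of
$$
\E\,\D{\mathcal L(V[s,t]\,|\,\xi,V^s)}{\Pi_{s,t}(\xi,V^s)}
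$$
over the intervals $[s,t]$ of the form $[t_{i-1},s_i]$ or $[s_i,t_i]$. At each left endpoint $s$, the pair $(\xi,V^s)$ is $\G_s$-measurable. By convexity, each term is therefore at most $\cost(s,t)$. Adding (\ref{cost1}) and (\ref{cost2}) over $i$ finishes the proof.
\end{proof}

\subsection{Proof of 1)}

In both cases we produce continuous processes $V_n$ such that, for a suitable $C_0$,
\begin{equation}\label{Vn}
(V_n)_{\pi_n}=Y^{(n)}_{\pi_n},\qquad \D{\mu_{\xi,V_n}}{\mu_{\xi,Y}}\le m\varepsilon_n,\qquad \E\|V_n-Y\|_T^2\le m\varepsilon_n .
\end{equation}
Statement 1) then follows by data processing.

In case (a), apply Proposition~\ref{pp_coupling} with $\theta=\delta_0(n!)^{-2/\kappa}$. Then $\log(1/\theta)\le Cn^2$, and $\eta\le mC^n/n!$ by (\ref{L2}). This and (\ref{L2}) give (\ref{Vn}).

In case (b), take $V_n=Y^{(n)}$. Let $u_n(t)=(\E\|Y^{(n)}-Y^{(n-1)}\|_t^2)^{1/2}$. By (\ref{mom}), $u_1(t)\le C\sqrt{mt}$. The stochastic integrals cancel in $Y^{(n+1)}-Y^{(n)}$, so Minkowski's inequality gives $u_{n+1}(t)\le\sqrt K\int_0^tu_n(s)\,ds$. By induction,
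$$
u_n(t)\le C\sqrt m\,\frac{K^{(n-1)/2}\,t^{n-1/2}}{\Gamma(n+1/2)} .
$$
Apply Proposition~\ref{pp_girsanov} on $[0,T]$ with $\beta=f(\cdot,\xi,Y^{(n-1)})-f(\cdot,\xi,Y^{(n)})$. We get
$$
\D{\mu_{\xi,Y^{(n)}}}{\mu_{\xi,Y}}\le\frac K{2\lambda}\int_0^Tu_n(t)^2dt\le\frac{Cm(KT^2)^n}{n\,\Gamma(n+1/2)^2}\le\frac{Cm(KT^2)^n}{(n!)^2}.
$$
The last step uses $(n!)^2\le\Gamma(n+\frac12)\Gamma(n+\frac32)$, which is the log-convexity of $\Gamma$. The same recursion, started from $\E\|Y\|_t^2\le Cmt$, gives $\E\|Y^{(n)}-Y\|_T^2\le Cm(KT^2)^n/\Gamma(n+\frac32)^2$. This proves (\ref{Vn}). \qed

\begin{remark}
If $\alpha_n>0$, the choice $\theta=\delta_0\min\{1,\alpha_n/m\}^{2/\kappa}$ gives a bound in terms of the last Picard increment alone. For every finite $\pi\subset(0,T]$,
$$
\D{\mu_{\xi,Y^{(n)}_\pi}}{\mu_{\xi,Y_\pi}}\le C\,|\pi|\,\alpha_n\log(e+m/\alpha_n).
$$
\end{remark}

\subsection{Proof of 2)}\label{sec_two}

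Let $P=\mu_{\xi,Y}$, $R=\mu_\xi\times\mu_B$ and $Q_n=\mu_{\xi,V_n}$, with $V_n$ as in (\ref{Vn}). Define
$$
\Psi(x,\omega)=\int_0^Tf^\top(gg^\top)^{-1}f\,(t,x,\omega)\,dt\le C\big(1+\|x\|_T^2+\|\omega\|_T^2\big).
$$
The equations for $Y$ and $B$ have the same diffusion functional, and $\Psi$ is finite everywhere. By Girsanov's theorem for processes of diffusion type \cite[Chapter 7]{LS}, $P\ll R$, and $\Lambda=\log\frac{dP}{dR}$ satisfies
$$
\Lambda(\xi,Y)=\int_0^Tf^\top(gg^\top)^{-1}g\,(t,\xi,Y)\,dW(t)+\tfrac12\Psi(\xi,Y).
$$
The stochastic integral has quadratic variation $\Psi(\xi,Y)$. Hence $\E_Pe^{\Lambda-\Psi}\le1$ and $\Lambda\in L^1(P)$. If $\E\|\xi\|_T^4<\infty$ or (\textbf{B}) holds, then $\Lambda\in L^2(P)$.

Let $\mathcal A_n$ be any sub-$\sigma$-algebras on $C[0,T]\times C[0,T]$, and denote restriction to $\mathcal A_n$ by a bar. For large $n$, Proposition~\ref{pp_reference} applies with $\varepsilon=m\varepsilon_n$. Together with the last bound in (\ref{Vn}), it gives
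\begin{equation}\label{two}
\big|\D{\bar Q_n}{\bar R}-\D{\bar P}{\bar R}\big|\le C\sqrt{m\varepsilon_n}+\E_P[\chi_n|\Lambda|]+C\,\E\big[\one_{F_n}(\xi,V_n)(1+\|\xi\|_T^2+\|Y\|_T^2)\big].
\end{equation}
Here $0\le\chi_n\le3$, $\E_P\chi_n^2\le9m\varepsilon_n$ and $\p((\xi,V_n)\in F_n)\le4m\varepsilon_n$.

In each of the two expectations, a fixed integrable variable is multiplied by bounded variables that tend to $0$ in probability. So the right side of (\ref{two}) tends to $0$. If $\E\|\xi\|_T^4<\infty$, it is $O(\sqrt{\varepsilon_n})$ by the Cauchy--Schwarz inequality and (\ref{mom}). Under (\textbf{B}), $\Psi$ is bounded, so the last term can be replaced by $\E_{Q_n}[\one_{F_n}\Psi]=O(\varepsilon_n)$, and the same rate follows. Statement 2) is the case where $\mathcal A_n$ is generated by $\omega_{\pi_n}$. \qed

\section{Proof of Theorem~\ref{thm2}}\label{sec_sharp}

Conditions (\textbf{L}) and (\textbf{G}) are clear, and (\textbf{R}) holds with $\lambda=\frac14,\frac12,1$ respectively. Define the Hermite polynomials by $e^{zx-z^2t/2}=\sum_k z^k\He_k(x,t)/k!$. For a scalar Brownian motion $W$, they satisfy $d\He_k(W(t),t)=k\He_{k-1}(W(t),t)\,dW(t)$.

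Write $X=Y^{(n)}$ and $h=T/N$. In these examples $Y$ is Markov, so the chain rule reads
\begin{equation}\label{chain}
\D{\mu_{X_{\pi(N)}}}{\mu_{Y_{\pi(N)}}}=\sum_{s\in\{0,h,\dots,T-h\}}\D{\mu_s}{\nu_s}.
\end{equation}
Here $\mu_s$ is the law of the samples of $X$ up to time $s+h$. Under $\nu_s$ the samples up to time $s$ are those of $X$, and the last one is drawn from the transition kernel of $Y$. We bound the terms from below by (\ref{test}).

\subsection{Proof of 1)}

Let $g(y)=1+\max\{-\frac12,\min\{y,\frac12\}\}$ and $T_0=T\wedge\frac14$. For $|x|\le\frac14$ and $t\le\frac14$,
$$
\sum_{k\ge1}|\He_k(x,t)|/k!\le e^{3/8}-1<\tfrac12 .
$$
By induction on $j$, we have $Y^{(j)}(t)=\sum_{k=1}^j\He_k(W(t),t)/k!$ as long as $t\le T_0$ and $\|W\|_t<\frac14$. For such $t$, the bounded continuous process $w(t)=g^2(Y^{(n-1)}(t))-g^2(X(t))$ therefore satisfies
\begin{equation}\label{gap}
|w(t)|\ge|\He_n(W(t),t)|/n! .
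\end{equation}
In particular, almost surely $w\not\equiv0$. Now
$$
\langle X\rangle_t-\int_0^tg^2(X(s))\,ds=\int_0^tw(s)\,ds,\qquad \langle Y\rangle_t-\int_0^tg^2(Y(s))\,ds=0 .
$$
Both quadratic variations are almost sure limits along one deterministic sequence of partitions. Hence $\mu_X$ and $\mu_Y$ are singular.

The same identity shows that, for $t>0$, $w(t)$ is almost surely a function of $X^t$. Fix $t\in(0,T)$, let $N=2^j$, and let $s$ be the last grid point not exceeding $t$. Let $w_j$ be the conditional expectation of $w(t)$ given the samples of $X$ up to time $s$. By martingale convergence, $w_j\to w(t)$ in $L^2$. Use the test function
$$
\phi=w_j\cdot\big(h^{-1}(x(s+h)-x(s))^2-g^2(x(s))\big).
$$
By the It\^o isometry, $\mu_s(\phi)\to\E w(t)^2$ and $\nu_s(\phi)\to0$ as $j\to\infty$. Since $g$ is bounded, $\mu_s(\phi^2)+\nu_s(\phi^2)\le C\E w_j^2\le C\E w(t)^2$. Thus $\liminf_j\D{\mu_s}{\nu_s}\ge c\,\E w(t)^2$. By (\ref{chain}) and Fatou's lemma, the lower limit in the theorem is at least $c\int_0^T\E w(t)^2dt$.

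For $t\in[T_0/2,T_0]$, the density of Brownian motion killed on leaving $(-\frac14,\frac14)$ is bounded below on $[-\frac18,\frac18]$. So (\ref{gap}) gives
$$
\E w(t)^2\ge\frac c{(n!)^2}\int_{-1/8}^{1/8}\He_n(x,t)^2dx .
$$
Expansion in Legendre polynomials shows that every coefficient of a polynomial of degree $n\ge1$ is at most $C^n$ times its norm in $L^2[-\frac18,\frac18]$. With $k=\lfloor n/2\rfloor$, the lowest nonzero coefficient of $\He_n(\cdot,t)$ has modulus $n!\,(t/2)^k/k!\ge\sqrt{n!}\,(t/2)^k$. Hence $\E w(t)^2\ge c^n/n!$ on $[T_0/2,T_0]$. \qed

\subsection{Proof of 2)}

We have $X_1=Y_1$, which is a standard Brownian motion. Also $X_2=\sum_{k=1}^nI_k$ and $Y_2=\sum_{k\ge1}I_k$, where $I_1=W_1+W_2$ and $I_{k+1}=\int_0^\cdot I_k\,dW_1$. Induction with the It\^o isometry gives, for $j,k\ge1$,
\begin{equation}\label{chaos}
\E\big[\He_j(Y_1(t),t)\,I_k(t)\big]=\one_{\{j=k\}}\,(t/\sqrt2)^k .
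\end{equation}
Gaussian hypercontractivity \cite[Chapter 5]{Janson} gives
\begin{equation}\label{hyper}
\big(\E\,\He_j(Y_1(t),t)^4\big)^{1/2}\le(3t)^jj! .
\end{equation}

For $N=1$, take $\phi=\He_{n+1}(x_1(T),T)\,x_2(T)$. By (\ref{chaos}), its mean is $0$ under $X$ and $(T/\sqrt2)^{n+1}$ under $Y$. By (\ref{mom}) and (\ref{hyper}), both second moments are at most $C(3T)^{n+1}(n+1)!$. So (\ref{test}) gives the lower bound $c(T/6)^{n+1}/(n+1)!$, which suffices.

For $N\ge2$, at least $N/3$ of the terms in (\ref{chain}) have $s\ge T/2$. For such $s$, take
$$
\phi=\He_n(x_1(s),s)\Big(\frac{\sqrt2}h\big(x_1(s+h)-x_1(s)\big)\big(x_2(s+h)-x_2(s)\big)-1-x_2(s)\Big).
$$
The solution and all iterates are martingales. The It\^o isometry and (\ref{chaos}) therefore give $\nu_s(\phi)=0$ and
$$
\mu_s(\phi)=\E\big[\He_n(Y_1(s),s)\big(Y^{(n-1)}_2(s)-Y_2^{(n)}(s)\big)\big]=-(s/\sqrt2)^n .
$$
By (\ref{mom}) and its analogue for the restarted equation, the second factor of $\phi$ is bounded in $L^4(\mu_s)$ and $L^4(\nu_s)$, uniformly in $n$, $N$ and $s$. Both second moments of $\phi$ are thus at most $C(3s)^nn!$. Hence $\D{\mu_s}{\nu_s}\ge c(T/12)^n/n!$, and we sum over $s$. \qed

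\subsection{Proof of 3)}

Let $\mathcal V\psi(t)=\sqrt K\int_0^t\psi(s)\,ds$. Then $Y^{(n)}=(I+\mathcal V+\dots+\mathcal V^{n-1})W$. This operator has the bounded non-anticipative inverse $(I-\mathcal V)\sum_{j\ge0}\mathcal V^{nj}$. So the drift $\sqrt K\,Y^{(n-1)}$ of $Y^{(n)}$ is a non-anticipative Lipschitz functional of $Y^{(n)}$ itself, and Girsanov's formula gives the equality
$$
\D{\mu_{Y^{(n)}}}{\mu_Y}=\frac K2\int_0^T\E\big|Y^{(n)}(t)-Y^{(n-1)}(t)\big|^2dt .
$$
The difference in the integrand is $K^{(n-1)/2}\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}\,dW(s)$. Its variance is $\frac{K^{n-1}t^{2n-1}}{(2n-1)((n-1)!)^2}$, and integrating in $t$ gives the stated value. \qed

\section{Application in Information Theory}\label{sec_it}

Equation (\ref{sde}) describes a feedback channel with message $\xi$, input $f$ and output $Y$, whose noise level may depend on the past output. The mutual information between $\xi$ and an observation $X$ is $I(\xi;X)=\D{\mu_{\xi,X}}{\mu_\xi\times\mu_X}$.

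\begin{theorem}\label{thm_mi}
In either case of Theorem~\ref{thm1}, suppose that $\varepsilon_n\to0$. Then
$$
I\big(\xi;Y^{(n)}_{\pi_n}\big)-I\big(\xi;Y_{\pi_n}\big)\to0,
$$
and this difference is $O(\sqrt{\varepsilon_n})$ if $\E\|\xi\|_T^4<\infty$ or (\textbf{B}) holds. In case (a), if moreover the mesh of $\pi_n\cup\{0,T\}$ tends to $0$, then
$$
I\big(\xi;Y^{(n)}_{\pi_n}\big)\to I(\xi;Y)\qquad\text{and}\qquad \D{\mu_{Y^{(n)}_{\pi_n}}}{\mu_{B_{\pi_n}}}\to\D{\mu_Y}{\mu_B}.
$$
\end{theorem}

\begin{proof}
Whenever the terms on the right are finite, the chain rule gives
$$
I(\xi;X_\pi)=\D{\mu_{\xi,X_\pi}}{\mu_\xi\times\mu_{B_\pi}}-\D{\mu_{X_\pi}}{\mu_{B_\pi}}.
$$
Apply the estimates of Section~\ref{sec_two} twice, with $\mathcal A_n$ generated first by $(x,\omega_{\pi_n})$ and then by $\omega_{\pi_n}$. They show that the terms are finite for large $n$, and they prove the first two assertions.

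If the mesh tends to $0$, the piecewise linear interpolation of the samples of a continuous path converges to that path uniformly. Lower semicontinuity and data processing then give $I(\xi;Y_{\pi_n})\to I(\xi;Y)$ and $\D{\mu_{Y_{\pi_n}}}{\mu_{B_{\pi_n}}}\to\D{\mu_Y}{\mu_B}$. The last assertion follows from the first one and from 2) of Theorem~\ref{thm1}.
\end{proof}

For $g\equiv1$, under (\textbf{B}) or a fourth moment of $\xi$, the error $|I(\xi;Y^{(n)})-I(\xi;Y)|$ is thus $O\big((KT^2)^{n/2}/n!\big)$. The bound in \cite[Theorem 4.1]{NH} requires (\textbf{B}) and is at best of order $(C^n/n!)^{1/2}$.

\begin{remark}
With state-dependent noise, the unsampled iterates can reveal the message completely. Take $g$ as in 1) of Theorem~\ref{thm2}. Let $\xi$ be constant in time and uniform on $[0,1]$, and let $f=\xi$. The quadratic variation of $Y^{(k)}$ near time $0$ determines $Y^{(k-1)}$ near time $0$. So for $n\ge2$, the path $Y^{(n)}$ determines $Y^{(2)}$ and $Y^{(1)}$ near time $0$. There, It\^o's formula gives
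$$
Y^{(2)}(t)=Y^{(1)}(t)+\tfrac12\big(Y^{(1)}(t)^2-t\big)-\xi\int_0^tY^{(1)}(s)\,ds ,
$$
which determines $\xi$. Hence $I(\xi;Y^{(n)})=\infty$ for all $n\ge2$, although $I(\xi;Y)\le\E_P\Lambda<\infty$.
\end{remark}

\section*{Appendices}
\appendix

\section{Proof of Proposition~\ref{pp_density}}\label{app_density}

The first lemma handles targets in the Gaussian bulk when $M$ is moderate. The second is used to steer the solution towards any other target.

\begin{lemma}\label{lem_local}
Let (\ref{aux}) have size $M\le\delta^{-\kappa}$ on $[0,\delta]$, where $\delta\le\delta_0$. On the set $2\mathcal E=\{|A^{-1/2}y|^2\le\ell\}$ we have $\gamma_A(y)\ge\delta^{1/2}$ and
$$
\p\big(Z(\delta)\in dy,\ \|Z\|_\delta\le\delta^{1/4}\big)\ge e^{-C\delta^{1/4}}\gamma_A(y)\,dy .
$$
\end{lemma}

\begin{proof}
On $2\mathcal E$, $\gamma_A(y)\ge(2\pi M^2\delta)^{-d/2}e^{-\ell/2}\ge\delta^{1/2}$. Let $h_k=2^{-k}\delta$, $r_k=\delta-h_k$ and $\sigma_k(r)=\sigma(r,Z^{r_k})$. Put
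$$
A_k=\int_{r_k}^\delta\sigma_k\sigma_k^\top dr,\qquad A_k'=\int_{r_{k+1}}^\delta\sigma_k\sigma_k^\top dr,\qquad Z_k'=Z(r_k)+\int_{r_k}^{r_{k+1}}\sigma_k\,dW .
$$
Define events by $E_0=\Omega$ and
$$
E_{k+1}=E_k\cap\big\{\|Z-Z^{r_k}\|_{r_{k+1}}\le h_k^{1/2-2\kappa},\ \ |Z(r_{k+1})-Z_k'|\le h_k^{1-2\kappa}\big\}.
$$
On $E_k$ we have $\|Z\|_{r_k}\le C\delta^{1/2-2\kappa}\le\delta^{1/4}$. So the equation restarted at $r_k$ has size $2M\le2h_k^{-\kappa}$. By (\ref{short}) and Markov's inequality with $q=(d/2+2)/\kappa$,
\begin{equation}\label{bad}
\p(E_k\setminus E_{k+1})\le Ch_k^{d/2+2}.
\end{equation}
The function $\sigma_k$ is known at time $r_k$, so Gaussian convolution gives
$$
p_k(y):=\E\big[\one_{E_k}\gamma_{A_k}(y-Z(r_k))\big]=\E\big[\one_{E_k}\gamma_{A_k'}(y-Z_k')\big].
$$
We compare the last expression with $p_{k+1}(y)$. On $E_{k+1}$, the eigenvalues of $A_k'$ and $A_{k+1}$ lie in $[\lambda h_k/2,\,2h_k^{1-2\kappa}]$, and $|A_{k+1}-A_k'|\le Ch_k^{3/2-3\kappa}$. Split $E_k$ into three parts.
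\begin{itemize}
\item On $E_k\setminus E_{k+1}$, use $\gamma_{A_k'}\le Ch_k^{-d/2}$. By (\ref{bad}), the contribution is at most $Ch_k^2$.
\item On $E_{k+1}\cap\{|y-Z_k'|>h_k^{1/2-2\kappa}\}$, we have $\gamma_{A_k'}(y-Z_k')\le Ch_k^{-d/2}\exp(-ch_k^{-2\kappa})\le Ch_k^2$.
\item On the rest of $E_{k+1}$, change in turn the determinant, the inverse covariance and the center. This gives
$$
\Big|\log\frac{\gamma_{A_{k+1}}(y-Z(r_{k+1}))}{\gamma_{A_k'}(y-Z_k')}\Big|\le C\big(h_k^{1/2-3\kappa}+h_k^{1/2-7\kappa}+h_k^{1/2-4\kappa}\big)\le Ch_k^{1/4}.
$$
\end{itemize}
Hence $p_{k+1}\ge e^{-Ch_k^{1/4}}p_k-Ch_k^2$ everywhere. Since $p_0=\gamma_A$, we get, for all $k$,
$$
p_k\ge e^{-C\delta^{1/4}}\gamma_A-C\delta^2 .
$$
The function $p_k$ is the density of $Z(r_k)+\int_{r_k}^\delta\sigma_k\,dW$ on the event $E_k$. So $p_k(y)\,dy$ converges weakly to $\p(Z(\delta)\in dy,\,\bigcap_kE_k)$, which inherits the lower bound. On $\bigcap_kE_k$ we have $\|Z\|_\delta\le\delta^{1/4}$. On $2\mathcal E$, the term $C\delta^2\le C\delta^{3/2}\gamma_A$ is absorbed into the exponential factor.
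\end{proof}

\begin{lemma}\label{lem_step}
Let (\ref{aux}) have size $M$ on $[0,h]$, where $h\le\delta_0$. Let $y=v+\int_0^h\sigma(r,0)u(r)\,dr$, with $v$ and $u$ deterministic and $\int_0^h|u|^2dr\le\frac14\log\frac1h$. Assume either that $|v|\le Mh^{1/3}$, or that $u=0$ and $|v|\le M$. Then
$$
\p\big(|Z(h)-y|\le Mh^{1/2+\kappa},\ \|Z\|_h\le|v|+Mh^{1/3}\big)\ge h^2\exp\Big(-\frac{|v|^2}{\lambda h}\Big).
$$
\end{lemma}

\begin{proof}
Call the event $F$. Let $w(r)=\sigma^\top(\sigma\sigma^\top)^{-1}(r,Z)\,v/h$, so that $\int_0^h|w|^2dr\le|v|^2/(\lambda h)$. Let $\p'$ be the Girsanov measure under which $W'=W-\int_0^\cdot w\,dr$ is a Brownian motion. Then
$$
\p'(F)^2\le\p(F)\,\E\big[(d\p'/d\p)^2\big]\le\p(F)\,e^{|v|^2/(\lambda h)}.
$$
It remains to show that $\p'(F)\ge h$.

Let $z_v(r)=rv/h$. Under $\p'$, the process $Z-z_v$ solves an equation of size $(1+\sqrt K)M$, whose diffusion coefficient at the zero path is $\sigma(r,z_v)$. Put
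$$
G=\int_0^h\sigma(r,z_v)\,dW',\qquad y'=\int_0^h\sigma(r,z_v)u(r)\,dr,\qquad a=\tfrac13Mh^{1/2+\kappa}.
$$
Under either assumption on $v$,
$$
|v+y'-y|\le\sqrt{Kh}\,|v|\,\|u\|_{L^2}\le a .
$$
The vector $G$ is Gaussian with covariance $\Sigma\le CM^2hI$. The Cauchy--Schwarz inequality gives $|\Sigma^{-1/2}y'|\le\|u\|_{L^2}$. Therefore
$$
\p'(|G-y'|\le a)\ge\p'\big(|\Sigma^{-1/2}(G-y')|\le ch^\kappa\big)\ge ch^{\kappa d}e^{-\|u\|_{L^2}^2}\ge ch^{1/2}.
$$
By (\ref{short}) with $q=6$, each of the events $\{|Z(h)-v-G|>a\}$ and $\{\|Z-z_v\|_h>Mh^{1/3}\}$ has $\p'$-probability at most $Ch$. Thus $\p'(F)\ge ch^{1/2}-Ch\ge h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pp_density}]
Let $\nu(dy)=\p(Z(\delta)\in dy,\,Z\in S_M)$. If $M\le\delta^{-\kappa}$, Lemma~\ref{lem_local} proves the claim on $2\mathcal E$. So fix $y$, and suppose that $M>\delta^{-\kappa}$ or $y\notin2\mathcal E$. Write
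$$
\rho=\rho(y),\qquad \Theta=\rho^2/\delta+M^2\delta^{\kappa/2},\qquad M'=(1+2\sqrt K)(M+|y|).
$$
If $M>\delta^{-\kappa}$, then $\Theta\ge\delta^{-\kappa}\ge\kappa\ell$. If $y\notin2\mathcal E$, then $\rho^2\ge\lambda\delta\ell/4$. Moreover $|y|\le\rho+\frac12M\sqrt{\delta\ell}$, so $M'\le C(M+\rho)$. Finally, $\log M'\le M'^2\delta^\kappa+\ell$. Altogether,
\begin{equation}\label{budget}
\ell+\log M'+M'^2\delta^\kappa\le C\Theta .
\end{equation}
We will show that $\nu$ dominates $e^{-C\Theta}$ times Lebesgue measure on a neighborhood of $y$. This is enough, because $\Theta$ is positive and continuous in $y$, and $\gamma_A\le C\delta^{-d/2}\le e^{C\Theta}$ by (\ref{budget}).

\medskip\noindent\textbf{Step 1: the time steps.}
Let $h_0=\delta$, $h_{k+1}=h_k^{1+\kappa}$ and $r_k=\delta-h_k$. For small $\delta_0$ we have $h_{k+1}\le h_k/2$, and so $h_k/2\le r_{k+1}-r_k\le h_k$. Let $J$ be the least $k\ge1$ with $M'\le h_k^{-\kappa/4}$. The numbers $\log(1/h_k)$ form a geometric progression, so
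\begin{equation}\label{logs}
\sum_{k=0}^J\log\frac1{h_k}\le C\log\frac1{h_{J-1}}\le C(\ell+\log M')\le C\Theta .
\end{equation}

\medskip\noindent\textbf{Step 2: decomposing the target.}
Let $y_0$ be the point of $\mathcal E$ nearest to $y$, and let $u_0(r)=\sigma(r,0)^\top A^{-1}y_0$. Then $y_0=\int_0^\delta\sigma(r,0)u_0\,dr$ and $\int_0^\delta|u_0|^2dr\le\ell/4$. We write $y=v_0+\int_0^{r_1}\sigma(r,0)u\,dr$ in one of two ways.
\begin{itemize}
\item If $\rho\le M\sqrt{\delta\ell}$, take $u=u_0$. Then $|v_0|\le\rho+M\sqrt{h_1\ell}\le Mr_1^{1/3}$.
\item Otherwise take $u=0$ and $v_0=y$. Then $|v_0|\le2\rho$ and $|v_0|\le M'$.
\end{itemize}
In both cases Lemma~\ref{lem_step} applies on $[0,r_1]$ with size $M'$. Also $|v_0|\le|y|+M\delta^{1/3}$ and
$$
|v_0|^2/\delta\le C(\rho^2/\delta+M^2\delta^\kappa\ell)\le C\Theta .
$$

\medskip\noindent\textbf{Step 3: chaining.}
For $k\ge1$ put $v_k=y-Z(r_k)$. For $0\le k<J$ define
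$$
F_k=\big\{|Z(r_{k+1})-y|\le M'h_k^{1/2+\kappa},\ \ \|Z-Z^{r_k}\|_{r_{k+1}}\le|v_k|+M'h_k^{1/3}\big\}.
$$
Let $1\le k\le J$. On $F_0\cap\dots\cap F_{k-1}$, summing the increments gives
\begin{equation}\label{tube}
\|Z\|_{r_k}\le|y|+CM'\delta^{1/3}\le\tfrac32|y|+M\delta^{1/4}.
\end{equation}
So the equation restarted at $r_k$ has size $M'$. On the same event, $|v_k|\le M'$ and $|v_k|^2/h_k\le M'^2h_{k-1}^\kappa$. Apply Lemma~\ref{lem_step} on the successive intervals, with $u=0$ after the first. By (\ref{budget}) and (\ref{logs}), the event $F=\bigcap_{k<J}F_k$ satisfies
$$
-\log\p(F)\le C\Big(\sum_{k<J}\log\frac1{h_k}+\frac{|v_0|^2}\delta+M'^2\sum_{k\ge0}h_k^\kappa\Big)\le C\Theta .
$$

\medskip\noindent\textbf{Step 4: the last interval.}
On $F$,
$$
|y-Z(r_J)|\le M'h_J^{1/2}h_{J-1}^{\kappa/2}\le M'h_J^{1/2+\kappa/4}\le h_J^{1/2}.
$$
Since $M'\le h_J^{-\kappa}$, Lemma~\ref{lem_local} applies to the equation restarted at $r_J$. Its set $2\mathcal E$ contains the centered ball of radius $2h_J^{1/2}$, because $4/\lambda\le\log(1/h_J)$. Hence, on $\{y':|y'-y|\le h_J^{1/2}\}$,
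$$
\p\big(Z(\delta)\in dy',\ F,\ \|Z-Z^{r_J}\|_\delta\le\delta^{1/4}\big)\ge c\,h_J^{1/2}\,\p(F)\,dy'\ge e^{-C\Theta}dy' .
$$
By (\ref{tube}), the paths counted here satisfy
$$
\|Z\|_\delta\le\tfrac32\big(|Z(\delta)|+\delta^{1/2}\big)+2M\delta^{1/4}.
$$
They therefore belong to $S_M$, and the proof is complete.
\end{proof}

\section{Proof of Proposition~\ref{pp_girsanov}}\label{app_girsanov}

We may assume that the right side is finite. Let $w=g^\top(gg^\top)^{-1}(r,V)\beta$, so that $|w|^2\le|\beta|^2/\lambda$. Let $\tau_k$ be the first time at which $\int_s^\cdot|w|^2dr$ reaches $k$, or $t$ if there is none. Let $V_k$ equal $V$ up to $\tau_k$ and follow the dynamics (\ref{sde}) afterwards. Define
$$
\frac{d\p_k}{d\p}=\exp\Big(-\int_s^{\tau_k}w^\top dW-\frac12\int_s^{\tau_k}|w|^2dr\Big).
$$
The measures $\p_k$ and $\p$ agree on $\G_s$. By Girsanov's theorem and uniqueness in law, under $\p_k$ the law of $V_k[s,t]$ given $\G_s$ is $\Pi_{s,t}(\xi,V^s)$. By data processing, the cost of $V_k$ on $[s,t]$ is at most
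$$
\D{\p}{\p_k}=\frac12\E\int_s^{\tau_k}|w|^2dr\le\frac1{2\lambda}\E\int_s^t|\beta|^2dr .
$$
Almost surely $V_k=V$ on $[s,t]$ for all large $k$. Lower semicontinuity and Fatou's lemma finish the proof. \qed

\section{Proof of Proposition~\ref{pp_gauss}}\label{app_gauss}

Put $\beta^2=\E|U_0-G|^2/(\lambda\delta)$, and let $\Sigma\ge\lambda\delta I$ be the covariance of $U_0$. Each eigenvalue $a$ of $A^{-1}\Sigma$ equals $z^\top\Sigma z/z^\top Az$ for some unit vector $z$. The standard deviations of $z^\top U_0$ and $z^\top G$ are at least $\sqrt{\lambda\delta}$ and differ by at most $\beta\sqrt{\lambda\delta}$. Hence $|a^{\pm1/2}-1|\le\beta$, and
$$
a-1-\log a\le(a^{1/2}-a^{-1/2})^2\le4\beta^2 .
$$
Also $|A^{-1/2}\E U_0|\le\beta$. The formula for the relative entropy of two Gaussian laws gives
\begin{equation}\label{g0}
\D{\mu_{U_0}}{\gamma_A}\le C\beta^2 .
\end{equation}

Let $\mathsf h$ denote differential entropy. It is finite for each $U_k$, since $U_k$ has a bounded density and a finite second moment. We compare consecutive entropies by an argument of HWI type, in the spirit of \cite{OV,PW}. Let $\tau=\lambda h_{k+1}$, and let $e^{-\phi}$ be the density of $U_{k+1}$. This density is a convolution with $\gamma_{\tau I}$. Therefore $\phi(z)-|z|^2/(2\tau)$ is concave, and the Fisher information satisfies $\E|\nabla\phi(U_{k+1})|^2\le d/\tau$. By Gibbs' inequality,
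\begin{align*}
\mathsf h(U_k)\le\E\phi(U_k)&\le\mathsf h(U_{k+1})+\E\big[\nabla\phi(U_{k+1})^\top(U_k-U_{k+1})\big]+\frac{\E|U_k-U_{k+1}|^2}{2\tau}\\
&\le\mathsf h(U_{k+1})+C\sqrt{Hh_k}+CHh_k .
\end{align*}
Summing these inequalities gives, for all $k$,
\begin{equation}\label{g1}
\mathsf h(U_0)-\mathsf h(U_k)\le C(1+H)\delta^{1/2}.
\end{equation}

Next, $\E|A^{-1/2}U_0|^2\le2d+2\beta^2$ and $\E|A^{-1/2}(U_k-U_0)|^2\le CH\delta$. Using $|x+y|^2\le(1+\delta^{1/2})|x|^2+(1+\delta^{-1/2})|y|^2$, we get
\begin{equation}\label{g2}
\E|A^{-1/2}U_k|^2-\E|A^{-1/2}U_0|^2\le C\beta^2+C(1+H)\delta^{1/2}.
\end{equation}
Finally,
$$
\D{\mu_{U_k}}{\gamma_A}=-\mathsf h(U_k)+\tfrac12\log\det(2\pi A)+\tfrac12\E|A^{-1/2}U_k|^2 .
$$
By (\ref{g0}), (\ref{g1}) and (\ref{g2}), this is at most $C\beta^2+C(1+H)\delta^{1/2}$. Since $U_k\to U$ in $L^2$, lower semicontinuity gives the same bound for $U$. \qed

\section{Proof of Proposition~\ref{pp_reference}}\label{app_reference}

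Call the sub-$\sigma$-algebra $\mathcal A$. Let $p=d\bar P/d\bar R$ and $q=d\bar Q/d\bar R$. Put $F=\{q>4p\}$ and $\chi=\min\{|q/p-1|,3\}$, with $\chi=0$ where $p=0$. On $F$ we have $q\le4(\sqrt q-\sqrt p)^2$, and everywhere $p\chi^2\le9(\sqrt q-\sqrt p)^2$. So (\ref{hell}) gives $Q(F)\le4\varepsilon$ and $\E_P\chi^2\le9\varepsilon$.

Off $F$, write $q\log q-p\log p=(q-p)\log p+q\log(q/p)$, and use $|x\log x|\le2|x-1|$ for $0\le x\le4$. On $F$, use $\chi\ge1$ to bound $|p\log p|$. This gives
\begin{equation}\label{split}
\big|\D{\bar Q}{\bar R}-\D{\bar P}{\bar R}\big|\le\E_P\big[\chi(2+|\log p|)\big]+\Big|\int_Fq\log q\,dR\Big| .
\end{equation}
Jensen's inequality for $x\log x$ gives $\log p\le\E_P[\Lambda\,|\,\mathcal A]$. Also $\E_P(\log^-p)^2\le1$, because $x\log^2x\le1$ on $[0,1]$. Since $\chi$ is $\mathcal A$-measurable, the first term in (\ref{split}) is at most $9\sqrt\varepsilon+\E_P[\chi|\Lambda|]$.

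For the second term we use $\log x\le\sqrt x$ twice. From below,
$$
\int_Fq\log q\,dR\ge-\int_F\sqrt q\,dR\ge-\sqrt{Q(F)}\ge-2\sqrt\varepsilon .
$$
For the upper bound, let $z=dQ/dP$ and $\zeta=e^{\Lambda-\Psi}/z$, so that $\E_Q\zeta\le1$. By Jensen's inequality,
\begin{align*}
\int_Fq\log q\,dR\le\E_Q\Big[\one_F\log\frac{dQ}{dR}\Big]&=\E_Q\big[\one_F(\Psi+2\log z+\log\zeta)\big]\\
&\le\E_Q[\one_F\Psi]+2\,\E_Q\log^+z+\sqrt{Q(F)} .
\end{align*}
Lastly, $-x\log x\le1-x$ and Pinsker's inequality give
$$
\E_Q\log^+z\le\D{Q}{P}+\E_P(1-z)^+\le\varepsilon+\sqrt\varepsilon .
$$
Inserting these bounds into (\ref{split}) proves the proposition. \qed

\end{document}
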